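# The Existence and Size of Greatest Specializations of Horn Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Nienhuys-Cheng and de Wolf showed that two clauses always have a greatest specialization under implication, namely their union. They also showed that two Horn clauses containing a function symbol need not have one among the Horn clauses. In this paper, we determine how hard it is to tell whether a pair of definite clauses has a greatest Horn specialization under implication.

Our main result is that this problem is $\Sigma^0_2$-complete for function-free clauses, although implication between such clauses is decidable. This holds over a fixed finite alphabet, with one of the two clauses fixed. Secondly, among the function-free pairs that do have a greatest Horn specialization, the worst-case size of the smallest one eventually exceeds every function computable with an oracle for the halting problem. Thirdly, we complete the classification: the problem is $\Sigma^0_1$-complete if exactly one of the clauses is recursive, and $\Sigma^0_3$-complete if both are recursive and function symbols are allowed.

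## 1. Introduction

A learner in Inductive Logic Programming (ILP) who holds two overly general clauses may wish to keep just what they agree on. For instance, consider

$$\mathit{Mark}(y)\leftarrow \mathit{Mark}(x),\mathit{Link}(x,y)\qquad\text{and}\qquad \mathit{Mark}(y)\leftarrow \mathit{End}(y).$$

Both imply that an end point is marked if it lies one link beyond a marked point. They also agree on paths of two links, of three links, and so on, and none of these statements follows from the earlier ones. A single clause that captures everything two clauses agree on is called their *greatest specialization under implication* (GSI). The dual notion is the *least generalization under implication* (LGI).

Nienhuys-Cheng and de Wolf (1996) studied both notions systematically. Among general clauses, they found specialization to be the easy direction: the GSI is the union of the clauses, standardized apart. Their existence proof for the LGI is much harder, and needs a function-free clause. Together, these results make a function-free clausal language a lattice under implication.

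Most ILP systems, however, work with Horn clauses, and the union of two definite clauses is in general not a Horn clause. Under subsumption, Nienhuys-Cheng and de Wolf repair this by unifying the heads. Under implication they give a pair with no GSI in the Horn language, using clauses of Muggleton and De Raedt (1994). That pair contains a function symbol. One might therefore hope that their positive results extend to function-free Horn clauses. Failing that, one might hope for a test that recognizes the pairs having a GSI, or for a bound on the size of the GSI when it exists.

We show that none of this is possible. Table 1 gives the exact position of the existence problem in the arithmetical hierarchy. A definite clause is called *recursive* if the predicate of its head occurs in its body.

| Recursive clauses in the pair | Function-free | Function symbols allowed |
|---|---|---|
| None | always exists | always exists |
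| One | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| Two | $\Sigma^0_2$-complete | $\Sigma^0_3$-complete |

Table 1: Existence of a GSI of two definite clauses in a Horn language

The first row follows from earlier work. Our main contribution is the $\Sigma^0_2$ entry, which says that even an oracle for the halting problem cannot decide whether two function-free definite clauses have a Horn GSI. Our second contribution is a lower bound on size: in the worst case, the smallest GSI of a function-free pair grows faster than the Busy Beaver function. By contrast, the methods of Nienhuys-Cheng and de Wolf decide whether a function-free pair has a Horn LGI, and compute it if so. Thus for function-free Horn clauses, specialization is by far the harder direction. Our third contribution consists of the remaining entries of the table.

As far as we know, the decision problem for GSI's has not been studied before. Implication between Horn clauses is undecidable (Marcinkowski & Pacholski, 1992), but this depends on function symbols. The closest function-free results concern the *boundedness* of Datalog programs. Gaifman, Mairson, Sagiv, and Vardi (1993) proved boundedness undecidable. The version with a designated output predicate is $\Sigma^0_2$-complete (see Hillebrand, Kanellakis, Mairson, & Vardi, 1995, for an account).

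Marcinkowski (1996) proved that uniform boundedness is undecidable even for a single rule. Pairing such a rule with $P(\bar x)\leftarrow Q(\bar x)$, where $P$ is its head predicate and $Q$ is new, turns his problem into the question whether finitely many Horn specializations imply all the others. That question concerns a finite set of clauses instead of a single one, and uniform boundedness lies only at the level $\Sigma^0_1$.

We borrow two ideas from this literature. One is to simulate a counter machine along a path of facts, as Gaifman et al. do. The other is to let a single rule do the work of many (Abiteboul, 1989; Hillebrand et al., 1995; Gottlob & Papadimitriou, 1999). The additional difficulty here is that implication makes no distinction between input, output and auxiliary predicates. A GSI must capture the common consequences exactly, including those whose bodies contain arbitrary auxiliary atoms.

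## 2. Preliminaries

For standard notions of logic programming we refer to Lloyd (1987), and for the arithmetical hierarchy to Soare (1987). Completeness is with respect to many-one reductions. Our logic has no equality.

A *definite clause* $A\leftarrow B$ has an atom $A$ as its head and a finite set of atoms $B$ as its body. A *Horn clause* is a definite clause or a clause without positive literals. A clause is *function-free* if all its terms are variables or constants. Its *size* is its number of symbol occurrences. We write $C\succeq D$ if $C$ subsumes $D$, that is, if $C\theta\subseteq D$ for some $\theta$. Throughout, $\mathcal H$ is the set of all Horn clauses over a computable alphabet containing the symbols under discussion.

**Definition 1** A clause $D$ is a *specialization* of $\{C,C'\}$ if $C\models D$ and $C'\models D$. A specialization in $\mathcal H$ is a *GSI in $\mathcal H$* if it implies every specialization in $\mathcal H$. Generalizations and LGI's in $\mathcal H$ are defined dually. □

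A Horn specialization of definite clauses is itself definite, since the interpretation that makes every atom true must satisfy it.

**Definition 2** Let $C=P(\bar t)\leftarrow B$ be a definite clause and $I$ an interpretation. Then $T_C(I)$ is the set of values of $\bar t$ under the assignments that make $B$ true in $I$. If $U$ is a set of tuples, then $I+U$ is obtained from $I$ by adding $U$ to the relation $P^I$. □

Thus $I$ is a model of $C$ iff $T_C(I)\subseteq P^I$. We will use the following known facts, all of which can be found in Nienhuys-Cheng and de Wolf (1996). The first is immediate from the Subsumption Theorem, and the second is due to Gottlob (1987).

**Theorem 1**

1. *A non-recursive definite clause implies only tautologies and clauses that it subsumes.*
2. *If a definite clause $C$ implies a non-tautologous definite clause $D$, then the head of $D$ is an instance of the head of $C$.*
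3. *It is decidable whether a finite set of function-free clauses implies a given clause.*
4. *Let $A\leftarrow B$ and $A'\leftarrow B'$ be standardized apart, and let $\theta$ be a most general unifier (mgu) of $A$ and $A'$. Then $(A\leftarrow B,B')\theta$ is subsumed by both clauses, and subsumes every Horn clause that both subsume.*
5. *If $C$ and $C'$ are standardized apart, then the clauses implied by $C\cup C'$ are exactly the specializations of $\{C,C'\}$.*

## 3. Greatest Specializations in a Horn Language

In this section we prove the upper bounds of Table 1, and set up the method used for all the lower bounds.

### 3.1 Upper Bounds

For a clause $F$, let $F^\circ$ be obtained by replacing each compound term $t$ that is an argument of an atom by a new variable $x_t$. Then $F^\circ$ is function-free, and $F^\circ\succeq F$.

**Lemma 1** *If $C$ is a function-free clause and $C\models F$, then $C\models F^\circ$.*

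**Proof** Suppose $I$ is a model of $C$ in which an assignment $\nu$ falsifies $F^\circ$. Choose a map $h$ from terms to the domain of $I$, with $h(c)=c^I$ for constants, $h(x)=\nu(x)$ for variables, and $h(t)=\nu(x_t)$ for the replaced terms. Let $J$ have the set of all terms as its domain, with constants and function symbols interpreted as themselves. Make $P(\bar t)$ true in $J$ iff $P(h(\bar t))$ is true in $I$. Since $C$ is function-free, $J$ is a model of $C$. But the identity assignment falsifies $F$ in $J$. □

**Theorem 2 (Upper bounds)** *Whether two definite clauses $C,C'$ have a GSI in $\mathcal H$ is a $\Sigma^0_3$ problem. It is in $\Sigma^0_2$ for function-free pairs, and in $\Sigma^0_1$ for pairs in which $C'$ is non-recursive. If neither clause is recursive, a GSI always exists.*

**Proof** A GSI exists iff
$$\exists D\in\mathcal H\ \big[\,C\models D\ \wedge\ C'\models D\ \wedge\ \forall F\in\mathcal H\,(C\models F\wedge C'\models F\ \rightarrow\ D\models F)\,\big].$$
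Implication is in $\Sigma^0_1$, so this statement is in $\Sigma^0_3$. If $C$ and $C'$ are function-free, Lemma 1 lets us restrict both quantifiers to function-free clauses. By Theorem 1(3), the statement is then in $\Sigma^0_2$.

Standardize $C$ and $C'$ apart. If their heads do not unify, then by Theorem 1(2) all Horn specializations are tautologies, and any Horn tautology is a GSI. Otherwise, let $G$ be the clause of Theorem 1(4). If neither clause is recursive, $G$ is a GSI by Theorem 1(1).

Finally, suppose $C'$ is non-recursive, and write $C=A_C\leftarrow B_C$. Let $D=A\leftarrow B$ be standardized apart from $C$. An *unfolding* of $D$ is a clause $(A\leftarrow (B\setminus\Lambda),B_C)\theta$, where $\emptyset\ne\Lambda\subseteq B$ and $\theta$ is an mgu of $\Lambda\cup\{A_C\}$. Up to renaming there are finitely many unfoldings. Hence it suffices to show that a Horn specialization $D$ is a GSI iff it meets the following $\Sigma^0_1$ condition:

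> $D\models G$, and $D$ is a tautology or implies all its unfoldings.

$\Rightarrow$: Clearly $D\models G$. If $D$ is not a tautology, then $C'\succeq D$. The body of $C'$ does not contain the predicate of the atoms in $\Lambda$, so $C'$ also subsumes each unfolding. Each unfolding follows from $C$ and $D$, hence from $C$. It is therefore a specialization, and $D$ implies it.

$\Leftarrow$: Let $I$ be an Herbrand model of $D$, and let $A_1$ be the head of a ground instance of $C$ whose body lies in $I$. We claim that $I\cup\{A_1\}$ is a model of $D$. This is trivial if $D$ is a tautology. Otherwise, consider a ground instance of $D$ whose body lies in $I\cup\{A_1\}$. Either this body lies in $I$, or some unfolding has a ground instance with the same head and with its body in $I$. In both cases the head is in $I$, which proves the claim.

Now let $F$ be a non-tautologous Horn specialization. Replace its variables by distinct new constants, obtaining $A_0\leftarrow B_0$. Let $I$ be the least Herbrand model of $\{D\}\cup B_0$. To prove $D\models F$, we must show $A_0\in I$.

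Suppose not. Since $C\models F$, we can reach $A_0$ from $I$ by finitely many steps of the kind just considered. Let $I'$ be the stage just before $A_0$ is first added. By the claim, $I'$ is a model of $D$, hence of $G$. It contains the body of a ground instance of $C$ with head $A_0$. Since $C'\succeq F$, it also contains the body of a ground instance of $C'$ with head $A_0$. Then $G$ gives $A_0\in I'$, a contradiction. □

### 3.2 Approximating Chains

In the example of the introduction, the specializations came in a sequence indexed by the length of a path. We will build pairs for which such a sequence is a chain that accounts for all Horn specializations.

**Definition 3** Definite clauses $D_0,D_1,\ldots$ form an *approximating chain* for $\{C,C'\}$ if

1. every $D_n$ is a specialization of $\{C,C'\}$,
2. $D_{n+1}\models D_n$ for every $n$, and
3. $\{D_0,D_1,\ldots\}$ implies every Horn specialization of $\{C,C'\}$.

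A number $n$ is a *jump* of the chain if $D_n\not\models D_{n+1}$. □

**Lemma 2** *Given an approximating chain for $\{C,C'\}$, the following are equivalent: (a) the pair has a GSI in $\mathcal H$; (b) finitely many Horn specializations imply all the others; (c) the chain has finitely many jumps.*

**Proof** (a)$\Rightarrow$(b) is trivial. Assume (b). By compactness and conditions 2 and 3, some $D_k$ implies those finitely many specializations. Hence $D_k$ implies every $D_n$, and no $n\ge k$ is a jump. Finally, if no $n\ge k$ is a jump, then $D_k$ implies every $D_n$, and so it is a GSI. □

To verify condition 3, we use the familiar fact that Horn clauses are preserved under intersection of models.

**Definition 4** Let $C,C',D_0,D_1,\ldots$ be definite clauses with the same head predicate. Two sets of tuples $U,U'$ form a *separating pair* for an interpretation $I$ if
$$T_C(I+U)\subseteq U,\qquad T_{C'}(I+U')\subseteq U',\qquad U\cap U'\subseteq\bigcup_n T_{D_n}(I).\qquad\square$$

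**Lemma 3** *If every model of $\{D_0,D_1,\ldots\}$ has a separating pair, then condition 3 of Definition 3 holds.*

**Proof** Let $I$ be such a model and $F$ a Horn specialization. Then $I+U$ is a model of $C$ and $I+U'$ is a model of $C'$, so both are models of $F$. Since $I$ satisfies every $D_n$, the intersection of $I+U$ and $I+U'$ is $I$. An assignment that makes the body of $F$ true in $I$ makes it true in both extensions. The head is then true in both, and hence in $I$. □

## 4. Simulating a Machine with One Clause

### 4.1 Packing a Set of Rules

We use constants $0$ and $1$, and predicates $R$, $N$, $L$ and $P$ of arities $1$, $2$, $4$ and $p+2$. We abbreviate
$$E(u,v)=P(u,v,\bar 0),\qquad Y(\bar w)=P(0,0,\bar w).$$
The $p$ positions of $Y$ are divided into disjoint blocks, one for each member of a fixed finite list of *names*, given in Subsection 4.2. For a name $c$, we write $c[\bar t]$ for the $Y$-atom that has $\bar t$ in the block of $c$ and $0$ elsewhere.

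The tuples used by $E$ and by the various names overlap only in $\bar 0$. Hence we can interpret $E$ and the names by any relations that contain the all-zero tuple, by putting the corresponding tuples into $P$.

**Definition 5** A *rule* is a definite clause whose head is a $Y$-atom, and in which every argument is a variable or $0$. Let
$$\mathit{reg}(t)=\{L(0,t,t,0),\ L(1,t,0,t)\},$$
$$\Gamma=\{P(\bar 0),R(0),N(0,0)\}\cup \mathit{reg}(0)\cup \mathit{reg}(1).$$
The *guarded version* $\hat C$ of a definite clause $C$ is obtained by adding to its body $\Gamma$, and $\mathit{reg}(x)$ for every variable $x$ of $C$. An element $d$ of an interpretation is *registered* if $\mathit{reg}(d)$ is true. □

When $\Gamma$ is true, $\hat C$ says that $C$ holds for registered elements. Note that replacing all variables of a guarded rule by $0$ turns its head into $P(\bar 0)$ and its body into $\Gamma$.

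The atom $L(s,z,x,y)$ should be read as a switch: $z$ is $x$ if $s=0$, and $z$ is $y$ if $s=1$. For rules $\rho=Y(\bar t)\leftarrow B$ and $\rho'=Y(\bar t')\leftarrow B'$, standardized apart, define the rule
$$\rho\oplus\rho'\ =\ Y(\bar z)\leftarrow B,\ B',\ L(s,z_1,t_1,t'_1),\ldots,L(s,z_p,t_p,t'_p),$$
where $s,z_1,\ldots,z_p$ are new variables. We also need the rule
$$\mu\ =\ Y(\bar z)\leftarrow Y(\bar x),\ Y(\bar y),\ L(s,z_1,x_1,y_1),\ldots,L(s,z_p,x_p,y_p).$$

**Definition 6** The *packing* of a non-empty finite set of rules $\Pi=\{\rho_1,\ldots,\rho_k\}$ is the rule $K=(\cdots(\rho_1\oplus\rho_2)\oplus\cdots\oplus\rho_k)\oplus\mu$. We write it as $Y(\bar z)\leftarrow B_K$, and put $Y_K(I)=\{\bar w\mid(0,0,\bar w)\in T_{\hat K}(I)\}$. □

Because $\mu$ is itself among the packed rules, packing preserves logical equivalence.

**Lemma 4** *Let $K$ be the packing of $\Pi$.*

1. *$\hat K$ is logically equivalent to $\{\hat\rho\mid\rho\in\Pi\}\cup\{\hat\mu\}$.*
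2. *If $I$ is a model of $\Gamma$ and $\hat K$, then $Y_K(I)$ is the set of tuples $\bar w$ of registered elements for which $Y(\bar w)$ is true.*

**Proof** The guarded version of $\rho\oplus\rho'$ subsumes $\hat\rho$. To see this, substitute $0$ for $s$ and for all variables of $\rho'$, and substitute $\bar t$ for $\bar z$. Then $B'$ is mapped into $\Gamma$, and the $i$th switch becomes $L(0,t_i,t_i,0)\in\mathit{reg}(t_i)$. Each $t_i$ is $0$ or a variable of $\rho$, so these atoms and the images of all guards belong to $\hat\rho$. Symmetrically, substituting $1$ for $s$ shows that $\hat\rho'$ is subsumed.

Conversely, consider a model of $\hat\rho$, $\hat\rho'$ and $\hat\mu$, and an assignment satisfying the guarded body of $\rho\oplus\rho'$. Then $\hat\rho$ and $\hat\rho'$ give $Y(\bar t)$ and $Y(\bar t')$. All elements involved are registered, so $\hat\mu$ gives $Y(\bar z)$. Part 1 now follows by induction, and so does $\hat K\succeq\hat\mu$.

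For part 2, every $\bar w\in Y_K(I)$ is registered because of the guards, and satisfies $Y(\bar w)$ because $I$ is a model of $\hat K$. Conversely, let $\bar w$ be registered and $Y(\bar w)$ be true. The assignment $s=0$, $\bar z=\bar x=\bar w$, $\bar y=\bar 0$ satisfies the body of $\hat\mu$. Since $\hat K\succeq\hat\mu$, we get $\bar w\in Y_K(I)$. □

### 4.2 The Machine

Let $W_0,W_1,\ldots$ be the standard enumeration of the recursively enumerable sets, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. For $m=\langle e,n\rangle$, put $V_m=\{k\mid\langle n,k\rangle\in W_e\}$. From $e$ we can compute an $m$ with $V_m=W_e$. Hence, by the classical results on index sets (Soare, 1987), the questions whether $V_m$ is non-empty, finite, or cofinite are complete for $\Sigma^0_1$, $\Sigma^0_2$ and $\Sigma^0_3$, respectively.

A *counter machine* has $r$ counters and finitely many states. Each state $q$ carries one instruction, of one of two forms:

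- add 1 to counter $j$ and go to $q'$;
- if counter $j$ is zero go to $q'$, otherwise subtract 1 from it and go to $q''$.

Counter machines are universal (Minsky, 1967). So we can fix one machine $\mathcal M$, with initial state $q_0$ and a special state $q_{\rm out}$, that behaves as follows. Started with $m$ in its first counter and zero in the others, it runs forever. For each $k\in V_m$ it enters $q_{\rm out}$ exactly once with $k$ in its first counter, and it enters $q_{\rm out}$ at no other time. We call such a visit *outputting* $k$.

On input $m$, we let the clock start at time $m$. Then at time $i\geq m$ all counters are at most $i$. In particular, $k$ can only be output at a time $i\ge k$.

Our names are $\mathit{root}$ and $\mathit{ok}$ of arity 1; $\mathit{edge}$, $\mathit{reach}$, $\mathit{ray}$, $\mathit{copy}$ and $\mathit{pass}$ of arity 2; and the states of $\mathcal M$, of arity $r+1$. This fixes $p$ once and for all.

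The number $i$ will be represented by a point that lies $i$ edges before a root. The set $\Pi_m$ contains the rules

$$\begin{aligned}
&(1)&\mathit{reach}[x,x]&\leftarrow\\
&(2)&\mathit{reach}[x',y]&\leftarrow \mathit{edge}[x',x],\ \mathit{reach}[x,y]\\
&(3)&q_0[x_m,x_m,x_0,\ldots,x_0]&\leftarrow \mathit{root}[x_0],\ \mathit{edge}[x_1,x_0],\ldots,\mathit{edge}[x_m,x_{m-1}].
\end{aligned}$$

It also contains rule (4) for each instruction of the first form, and rules (5) and (6) for each instruction of the second form. Here $\bar y=y_1,\ldots,y_r$, and $\bar y'$ is $\bar y$ with $y_j$ replaced by $y'$.

$$\begin{aligned}
&(4)&q'[x',\bar y']&\leftarrow q[x,\bar y],\ \mathit{edge}[x',x],\ \mathit{edge}[y',y_j],\ \mathit{reach}[x',y']\\
&(5)&q'[x',\bar y]&\leftarrow q[x,\bar y],\ \mathit{edge}[x',x],\ \mathit{root}[y_j]\\
&(6)&q''[x',\bar y']&\leftarrow q[x,\bar y],\ \mathit{edge}[x',x],\ \mathit{edge}[y_j,y'].
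\end{aligned}$$

**Lemma 5** *Let $I$ be a model of $\Gamma$ and of the guarded rules of $\Pi_m$. Let $i\ge m$, and let $d_0,\ldots,d_i$ be registered elements, not necessarily distinct, with $\mathit{root}[d_0]$ and $\mathit{edge}[d_{j+1},d_j]$ for $j<i$. If at time $i$ the machine is in state $q$ with counters $c_1,\ldots,c_r$, then $q[d_i,d_{c_1},\ldots,d_{c_r}]$ is true in $I$.*

**Proof** Rules (1) and (2) give $\mathit{reach}[d_j,d_k]$ whenever $k\le j\le i$. Rule (3) gives the atom for time $m$. The atom for each later time follows from the preceding one by (4), (5) or (6), according to the step taken. In the case of (4), the $\mathit{reach}$-atom is available because no counter exceeds the current time. □

An arbitrary model may make many other atoms true as well. For countermodels we need interpretations in which the simulation is exact.

**Definition 7** Fix the input $m$, and let $S$ be a set of natural numbers. An interpretation is *$S$-standard* if it meets the following conditions.

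- Its domain consists of distinct elements $0,1,b,a_0,a_1,\ldots$, and the constants $0,1$ denote themselves.
- $L$ consists of all tuples $(0,d,d,d')$ and $(1,d',d,d')$, and $R=\{0,a_0\}$.
- $N$ is the graph of the function $f$ that fixes $0,1,b$ and sends each $a_i$ to $a_{i+1}$.
- For every name other than $\mathit{copy}$ and $\mathit{pass}$, all atoms with first argument $0$, $1$ or $b$ are true. The other true atoms of these names are exactly:
  - $\mathit{root}[a_0]$, and $\mathit{edge}[a_{i+1},a_i]$ for all $i$;
  - $\mathit{reach}[a_i,a_j]$ for $j\le i$, and $\mathit{ray}[a_i,a_j]$ for $j\ge i$;
  - $\mathit{ok}[a_i]$ for $i\in S$;
  - $q[a_i,a_{c_1},\ldots,a_{c_r}]$, where $i\ge m$ and $(q,c_1,\ldots,c_r)$ is the configuration at time $i$. □

We remain free to choose $E$, $\mathit{copy}$ and $\mathit{pass}$, provided each contains $(0,0)$.

**Lemma 6** *In an $S$-standard interpretation every element is registered, and $\Gamma$, $\mu$ and the rules of $\Pi_m$ are true.*

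**Proof** Registration and $\Gamma$ are immediate. The switches in $\mu$ force $\bar z=\bar x$ or $\bar z=\bar y$, so $\mu$ is true.

For $\Pi_m$, we need only consider assignments that give the first argument of the head a value $a_i$. Note that $\mathit{edge}[a_i,d]$ forces $i\ge1$ and $d=a_{i-1}$. Rules (1) and (2) are then clear, and the body of (3) forces $i=m$ and $x_0=a_0$.

In (4)–(6) we get $x=a_{i-1}$, so $q[x,\bar y]$ describes the actual configuration at time $i-1$. Say $y_j=a_c$. In (4), the $\mathit{reach}$-atom excludes $y'\in\{0,1,b\}$, so $y'=a_{c+1}$. The body of (5) forces $c=0$. The body of (6) forces $c\ge1$ and $y'=a_{c-1}$. In each case the head describes the configuration at time $i$. □

## 5. Two Recursive Function-Free Clauses

The idea of the main construction is as follows. The first clause derives $E(0,v)$ for every $v$ that can be reached from $0$, and it derives all $Y$-atoms over registered elements for free. The second clause runs the machine on a copy of $E$, and derives $E(0,v)$ only when $\mathit{copy}[0,v]$ holds. The two clauses therefore agree on the computation, and on $E(0,v)$ for those reachable $v$ that satisfy $\mathit{copy}[0,v]$. The machine controls whether a long path to such a $v$ can be shortened by one step.

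### 5.1 An Approximating Chain

In this subsection, $\Pi$ is any finite set of rules that contains

$$\begin{aligned}
&(7)&\mathit{copy}[x,y]&\leftarrow E(x,y)\\
&(8)&\mathit{copy}[0,y]&\leftarrow \mathit{copy}[0,x],\ \mathit{copy}[x,y],\ \mathit{ok}[y],
\end{aligned}$$

and in which every $P$-atom other than the body of (7) is a $Y$-atom. Let $K=Y(\bar z)\leftarrow B_K$ be its packing. Using variables $v_0,v_1,\ldots$ that do not occur in $K$, put
$$\mathit{Path}_n=\{E(0,v_n),\ E(v_n,v_{n-1}),\ldots,E(v_1,v_0)\}.$$

**Definition 8** The clauses $C_1$, $C_2$ and $D_n$ ($n\ge0$) are the guarded versions of, respectively,
$$\begin{aligned}
P(0,v_0,\bar z)&\leftarrow E(0,v_1),\ E(v_1,v_0),\\
P(0,v_0,\bar z)&\leftarrow \mathit{copy}[0,v_0],\ B_K,\\
P(0,v_0,\bar z)&\leftarrow \mathit{Path}_n,\ \mathit{copy}[0,v_0],\ B_K.\qquad\square
\end{aligned}$$

Note that $C_1$ does not depend on $\Pi$.

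If $\Gamma$ is false in $I$, then $T_C(I)$ is empty for each of these clauses $C$. Suppose $\Gamma$ is true. Let $\mathit{Reg}$ be the set of registered elements, and let $Z(I)$ be the set of $d\in\mathit{Reg}$ with $\mathit{copy}[0,d]$. Let $X_n(I)$ be the set of $d_0$ for which some registered $d_0,\ldots,d_n$ satisfy $\mathit{Path}_n$. Then
$$\begin{aligned}
T_{C_1}(I)&=\{0\}\times X_1(I)\times \mathit{Reg}^{\,p},\\
T_{C_2}(I)&=\{0\}\times Z(I)\times Y_K(I),\\
T_{D_n}(I)&=\{0\}\times (X_n(I)\cap Z(I))\times Y_K(I).
\end{aligned}$$

Taking $d_{n+1}=0$ shows $X_n(I)\subseteq X_{n+1}(I)$. Also, $0\in X_n(I)\cap Z(I)$ and $\bar 0\in Y_K(I)$. Consequently, a model $I$ of $\Gamma$ and $D_n$ satisfies $\hat K$, and it satisfies $E(0,d)$ for every $d\in X_n(I)\cap Z(I)$.

**Lemma 7**

1. *For every $I$, we have $T_{D_n}(I)\subseteq T_{D_{n+1}}(I)\subseteq T_{C_2}(I)$.*
2. *For every model $I$ of $C_1$, we have $T_{D_n}(I)\subseteq T_{C_1}(I)$.*
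3. *Every model $I$ of $\{D_0,D_1,\ldots\}$ has a separating pair.*

*Hence $D_0,D_1,\ldots$ is an approximating chain for $\{C_1,C_2\}$.*

**Proof** If $\Gamma$ is false in $I$, all three parts are trivial, with $U=U'=\emptyset$. So assume $\Gamma$ is true. Part 1 follows from the formulas above. In a model of $C_1$, taking $\bar z=\bar 0$ gives $X_1(I)\subseteq X_0(I)$. By induction, $X_n(I)\subseteq X_0(I)\subseteq X_1(I)$, which proves part 2.

For part 3, let $X=\bigcup_nX_n(I)$, and put
$$U=\{0\}\times X\times\mathit{Reg}^{\,p},\qquad U'=\{0\}\times Z(I)\times Y_K(I).$$
Clearly $U\cap U'=\bigcup_nT_{D_n}(I)$. Adding tuples to $P$ does not change $\mathit{Reg}$.

The only new $E$-atoms in $I+U$ have the form $E(0,d)$ with $d\in X$. Suppose $d_0,d_1$ are registered, and $E(0,d_1)$ and $E(d_1,d_0)$ hold in $I+U$. Then $d_1\in X$, whether the first atom is old or new. If the second atom is new, then $d_0\in X$. If it is old, it extends a path to $d_1$ in $I$, so again $d_0\in X$. Thus $T_{C_1}(I+U)\subseteq U$.

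Since $I$ satisfies $\hat K$, there are no new $Y$-atoms in $I+U'$. Hence $Z(I+U')=Z(I)$, and the guarded versions of $\mu$ and of all rules of $\Pi$ other than (7) remain true. The new $E$-atoms have the form $E(0,d)$ with $\mathit{copy}[0,d]$ already true, so the guarded version of (7) remains true as well. By Lemma 4(1), $I+U'$ satisfies $\hat K$. By Lemma 4(2), $Y_K(I+U')=Y_K(I)$. Thus $T_{C_2}(I+U')=U'$.

The last statement follows from parts 1–3 and Lemma 3. □

The next two lemmas locate the jumps.

**Lemma 8** *Let $n\ge1$, and let $I$ be a model of $\Gamma$ and $D_n$. Suppose that $\mathit{ok}[d_n]$ is true whenever $d_0,\ldots,d_n$ are registered elements with $\mathit{copy}[0,d_0]$ and $\mathit{copy}[d_{i+1},d_i]$ for all $i<n$. Then $T_{D_{n+1}}(I)\subseteq T_{D_n}(I)$.*

**Proof** Let $d_0\in X_{n+1}(I)\cap Z(I)$, with path $d_0,\ldots,d_{n+1}$. Since $I$ satisfies $\hat K$, it satisfies the guarded rules of $\Pi$. By (7), every $E$-atom of the path is copied, so $\mathit{ok}[d_n]$ holds. Rule (8), with $x=d_{n+1}$ and $y=d_n$, gives $d_n\in Z(I)$. Moreover, $d_n\in X_1(I)\subseteq X_n(I)$. Hence $D_n$ gives $E(0,d_n)$, and so $d_0\in X_n(I)$. □

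Let
$$E_n=\{(0,0),(0,b),(b,a_n)\}\cup\{(a_{i+1},a_i)\mid i<n\}.$$
Let $I_{S,n}$ be the $S$-standard interpretation with $E=E_n$, $\mathit{copy}=E_n\cup\{(0,a_0)\}$ and $\mathit{pass}=\{(0,0)\}$. Besides the tuples required for $E$ and the names, its relation $P$ contains just the tuples $(0,b,\bar w)$ for which $Y(\bar w)$ is true. These additional tuples change neither $E$ nor $Y$.

**Lemma 9** *Suppose $n\notin S$, and all rules of $\Pi$ other than (7) and (8) are true in $I=I_{S,n}$. Then $I$ is a model of $D_n$, but not of $D_{n+1}$.*

**Proof** Rule (7) is true by construction. We have $Z(I)=\{0,b,a_0\}$, so the body of (8) allows three values of $x$. If $x=0$, the head is one of the body atoms. If $x=b$, then $y=a_n$, and $\mathit{ok}[a_n]$ is false. If $x=a_0$, there is no $y$ with $\mathit{copy}[x,y]$. So (8) is true, and by Lemmas 6 and 4, $I$ satisfies $\hat K$.

For $i<n$, the only $d$ with $E(d,a_i)$ is $a_{i+1}$. Since $E(0,a_n)$ is false, $a_0\notin X_n(I)$. Hence $T_{D_n}(I)\subseteq\{0\}\times\{0,b\}\times Y_K(I)\subseteq P^I$.

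On the other hand, $a_0,\ldots,a_n,b$ satisfy $\mathit{Path}_{n+1}$. So $D_{n+1}$ would give $E(0,a_0)$, which is false. □

### 5.2 The Existence of a GSI is $\Sigma^0_2$-Complete

Now let $\Pi$ consist of $\Pi_m$, rules (7) and (8), and

$$\begin{aligned}
&(9)&\mathit{root}[x]&\leftarrow \mathit{copy}[0,x]\\
&(10)&\mathit{edge}[x,y]&\leftarrow \mathit{copy}[x,y]\\
&(11)&\mathit{ok}[x]&\leftarrow q[x,\bar y]\qquad\text{for each state }q\ne q_{\rm out}.
\end{aligned}$$

Write $C_2^m$ for the resulting clause $C_2$. It is computable from $m$. Only rule (3) depends on $m$, so the size of $C_2^m$ is $O(m+1)$. Let $S_m$ be the set of times $i\ge m$ at which $\mathcal M$, on input $m$, is not in state $q_{\rm out}$.

**Lemma 10** *A number $n\ge1$ is a jump of the chain for $\{C_1,C_2^m\}$ iff $n\notin S_m$.*

**Proof** Let $n\in S_m$. In any model of $\Gamma$ and $D_n$, the hypothesis of Lemma 8 follows from rules (9) and (10), Lemma 5, and rule (11). Since $D_{n+1}$ is trivially true when $\Gamma$ is false, we get $D_n\models D_{n+1}$.

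Let $n\notin S_m$. The rules of $\Pi_m$ are true in $I_{S_m,n}$ by Lemma 6. Rules (9)–(11) are true directly by Definition 7 and the choice of $\mathit{copy}$. Hence $n$ is a jump, by Lemma 9. □

**Theorem 3 (Existence of GSI for function-free clauses)** *It is $\Sigma^0_2$-complete to decide whether two function-free definite clauses have a GSI in $\mathcal H$. This remains so for recursive clauses over a fixed finite alphabet, with one of them the fixed clause $C_1$.*

**Proof** Membership was shown in Theorem 2. By Lemmas 2, 7 and 10, $\{C_1,C_2^m\}$ has a GSI iff $S_m$ is cofinite. This holds iff $V_m$ is finite. □

Because of the guards, every head variable of $C_1$ and $C_2^m$ occurs in the body. The theorem therefore also holds for Datalog rules in the usual, range-restricted sense.

In knowledge compilation, the set of Horn consequences of a theory is called its *Horn least upper bound* (Selman & Kautz, 1996).

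**Corollary 1** *It is $\Sigma^0_2$-complete to decide whether the Horn least upper bound of a function-free clause with two positive literals is equivalent to a finite set of Horn clauses.*

**Proof** For hardness, take the union of $C_1$ and $C_2^m$, standardized apart, and apply Theorem 1(5) and Lemma 2(b). Membership follows as in Theorem 2, with a finite set of function-free Horn clauses in place of $D$. □

### 5.3 The Size of a GSI

The GSI found in the proof of Lemma 2 is a member of the chain beyond the last jump. The next lemma shows that a late jump forces every GSI to be large.

**Lemma 11** *If $F$ is a GSI of $\{C_1,C_2^m\}$ in $\mathcal H$ and $k\in V_m$, then $F$ has at least $k$ distinct terms as arguments.*

**Proof** Suppose $F$ has $t$ distinct arguments. By Lemma 1, $F^\circ$ is a function-free specialization with $t$ distinct terms. We claim that $D_{t+1}\models F^\circ$.

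If not, take a model of $D_{t+1}$ and an assignment that falsifies $F^\circ$. Discard the symbols that occur in neither clause, and restrict the model to the values of $0$, $1$ and the $t$ terms. This gives a model $I$ of $D_{t+1}$, with at most $t+2$ elements, in which $F^\circ$ is false. Removing repetitions from a path shows $T_{D_n}(I)\subseteq T_{D_{t+1}}(I)$ for all $n$. So $I$ satisfies every $D_n$, and hence $F^\circ$. This contradiction proves the claim.

Since $F^\circ\models F$ and $F$ is a GSI, $D_{t+1}$ implies every $D_n$. So every jump is at most $t$. If $k\ge1$, then the time at which $k$ is output is at least $k$, and it is a jump by Lemma 10. Therefore $k\le t$. □

Consider the function-free definite clauses $C$ of size at most $\ell$ over the alphabet of Section 4, such that $\{C_1,C\}$ has a GSI in $\mathcal H$. Up to renaming there are finitely many. Let $s(\ell)$ be the least number such that each of these pairs has a GSI of size at most $s(\ell)$.

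**Theorem 4 (Size of GSI)** *Let $g$ be a total function on the natural numbers that is computable with an oracle for the halting problem. Then $s(\ell)>g(\ell)$ for all sufficiently large $\ell$.*

**Proof** We may assume $g$ is non-decreasing. By Shoenfield's Limit Lemma (see Soare, 1987), there is a total computable $h$ such that, for each $n$, we have $h(n,t)=g(2^{n+1})+1$ for all sufficiently large $t$. Choose $e$ with $W_e=\{\langle n,h(n,t)\rangle\mid n,t\ge0\}$.

For $m=\langle e,n\rangle$, the set $V_m$ is finite and contains $g(2^{n+1})+1$. So $\{C_1,C_2^m\}$ has a GSI, and by Lemma 11 every GSI has size greater than $g(2^{n+1})$. The size of $C_2^m$ is $O(n^2)$, which is at most $2^n$ for large $n$. For such $n$, and for $2^n\le\ell<2^{n+1}$, we obtain $s(\ell)>g(2^{n+1})\ge g(\ell)$. □

In particular, $g$ may be the Busy Beaver function. If non-Horn clauses are allowed, the same pairs have a GSI of linear size, by Theorem 1(5).

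For comparison, we record what happens on the side of generalization. This is a direct consequence of the method of Nienhuys-Cheng and de Wolf (1996).

**Proposition 1** *It is decidable whether two function-free Horn clauses have an LGI in $\mathcal H$, and one can be computed if it exists.*

**Proof** The case of two tautologies is trivial. Otherwise, the proof of their Theorem 6 provides a computable finite set $V$ of variables with the following property. Every generalization $F$ of the pair is function-free and uses only predicates and constants of the pair. Moreover, the least generalization under subsumption (LGS) of the instances of $F$ over $V$ is again a generalization of the pair, and $F$ subsumes it.

The LGS of finitely many Horn clauses is a computable Horn clause (Plotkin, 1970). Form the LGS of each non-empty set of function-free Horn clauses over $V$ and the symbols of the pair, and keep those that imply both clauses. Every Horn generalization implies a member of this finite list. So an LGI in $\mathcal H$ exists iff some member is implied by all members, and such a member is an LGI. All these tests are decidable by Theorem 1(3). □

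## 6. One Recursive Clause

If one clause is non-recursive, Theorem 2 places the problem in $\Sigma^0_1$. To show that it is still undecidable, we put both the path and the machine into the recursive clause. A single output of the machine will now create a shortcut through the constant $1$.

**Theorem 5 (Existence of GSI with one recursive clause)** *It is $\Sigma^0_1$-complete to decide whether a recursive and a non-recursive definite clause have a GSI in $\mathcal H$. This remains so for function-free clauses over a fixed finite alphabet, with the non-recursive clause fixed.*

**Proof** We reduce from the question whether $V_m$ is non-empty. Let $K=Y(\bar z)\leftarrow B_K$ be the packing of $\Pi_m$ together with

$$\begin{aligned}
&(12)&\mathit{root}[x]&\leftarrow R(x)\\
&(13)&\mathit{edge}[x,y]&\leftarrow \mathit{pass}[x,y]\\
&(14)&\mathit{ok}[x]&\leftarrow q_{\rm out}[x,\bar y]\\
&(15)&\mathit{pass}[y,x]&\leftarrow \mathit{ok}[x],\ L(y,x,0,x).
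\end{aligned}$$

Every $P$-atom of $\hat K$ is now a $Y$-atom. Put
$$\mathit{aux}(t)=\{E(1,t),\ \mathit{pass}[0,t]\},\qquad \Gamma'=\Gamma\cup\{E(0,1)\}\cup\mathit{aux}(0)\cup\mathit{aux}(1).$$
Let $\mathit{Path}'_n$ consist of $\mathit{Path}_n$, the atoms $\mathit{pass}[v_{i+1},v_i]$ for $i<n$, and $\mathit{aux}(v_i)$ for $i\le n$. Let $C_3$ and $D'_n$ be the guarded versions of, respectively,
$$\begin{aligned}
P(0,v_0,\bar z)&\leftarrow\Gamma',\ \mathit{Path}'_1,\ B_K,\\
P(0,v_0,\bar z)&\leftarrow\Gamma',\ \mathit{Path}'_n,\ R(v_0),\ B_K.
\end{aligned}$$
The non-recursive clause is $C_4=P(0,v_0,\bar z)\leftarrow R(v_0)$.

*The $D'_n$ form an approximating chain for $\{C_3,C_4\}$.* If $\Gamma'$ is false in $I$, then $T_{C_3}(I)$ and all $T_{D'_n}(I)$ are empty, and $\emptyset,T_{C_4}(I)$ is a separating pair. So from here on we consider only interpretations in which $\Gamma'$ is true. Define $X'_n(I)$ like $X_n(I)$, using $\mathit{Path}'_n$. Then
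$$T_{C_3}(I)=\{0\}\times X'_1(I)\times Y_K(I),\qquad T_{D'_n}(I)=\{0\}\times(X'_n(I)\cap R^I)\times Y_K(I).$$
A path can be extended by $d_{n+1}=0$, because $\mathit{pass}[0,d_n]$ belongs to $\mathit{aux}(d_n)$. So $X'_n(I)\subseteq X'_{n+1}(I)$, and $D'_{n+1}\models D'_n$. In a model of $C_3$ we have $X'_1(I)\subseteq X'_0(I)$, and hence $X'_n(I)\subseteq X'_1(I)$ for all $n$. So $C_3\models D'_n$. Clearly $C_4\succeq D'_n$. Since $0\in X'_n(I)\cap R^I$, a model of $D'_n$ satisfies $\hat K$.

Let $I$ be a model of all $D'_n$. Put $X'=\bigcup_nX'_n(I)$, and take
$$U=\{0\}\times X'\times Y_K(I),\qquad U'=T_{C_4}(I).$$
Then $U\cap U'=\bigcup_nT_{D'_n}(I)$ and $T_{C_4}(I+U')=U'$. There are no new $Y$-atoms in $I+U$, so $Y_K$ and $\mathit{pass}$ are unchanged. The new $E$-atoms have the form $E(0,d)$ with $d\in X'$. Such a $d$ already satisfies $\mathit{aux}(d)$ in $I$, so the set of elements satisfying $\mathit{aux}$ is unchanged too.

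Now let registered $d_0,d_1$ satisfy $\mathit{Path}'_1$ in $I+U$. Then $d_1\in X'$, and $E(d_1,d_0)$ either is new or extends a path in $I$. In both cases $d_0\in X'$. Thus $T_{C_3}(I+U)\subseteq U$, and Lemma 3 applies.

*If $V_m\ne\emptyset$, there are finitely many jumps.* Suppose $\mathcal M$ is in state $q_{\rm out}$ at time $i$, and let $n>i$. In a model $I$ of $D'_n$, let registered $d_0,\ldots,d_{n+1}$ satisfy $\mathit{Path}'_{n+1}$ and $R(d_0)$. Rules (12) and (13), Lemma 5 and rule (14) give $\mathit{ok}[d_i]$. Since $d_i$ is registered, $L(1,d_i,0,d_i)$ holds, so (15) gives $\mathit{pass}[1,d_i]$. Then $d_0,\ldots,d_i,1$ satisfy $\mathit{Path}'_{i+1}$. Hence $d_0\in X'_{i+1}(I)\subseteq X'_n(I)$. This shows $D'_n\models D'_{n+1}$.

*If $V_m=\emptyset$, every $n$ is a jump.* Take an $\emptyset$-standard interpretation $I$ with
$$\begin{aligned}
E&=E_n\cup\{(0,1)\}\cup\{(1,d)\mid d\text{ in the domain}\},\\
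\mathit{pass}&=E_n\cup\{(1,0),(1,1),(1,b)\}\cup\{(0,d)\mid d\text{ in the domain}\}.
\end{aligned}$$
Then $\Gamma'$ is true, and so is $\mathit{aux}(d)$ for every $d$. Rules (12) and (13) are true by construction. Rule (14) is true because the machine never outputs. The body of (15) forces $x\in\{0,1,b\}$ and $y\in\{0,1\}$, so (15) is true. By Lemmas 6 and 4, $I$ satisfies $\hat K$.

For $i<n$, the only $d$ with both $E(d,a_i)$ and $\mathit{pass}[d,a_i]$ is $a_{i+1}$. Since $E(0,a_n)$ is false, $X'_n(I)\cap R^I=\{0\}$, and $I$ satisfies $D'_n$. But $a_0,\ldots,a_n,b$ satisfy $\mathit{Path}'_{n+1}$, while $E(0,a_0)$ is false. So $I$ does not satisfy $D'_{n+1}$.

By Lemma 2, $\{C_3,C_4\}$ has a GSI iff $V_m\ne\emptyset$. □

## 7. Two Recursive Clauses with a Function Symbol

So far, the machine could only run for as long as the given path allowed. With a function symbol $f$, we can extend a path backwards from $d$ by $f(d),f^2(d),\ldots$ The machine then has unlimited time to find out that the length of the path belongs to $V_m$.

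We first supply these additional points by background knowledge $\Sigma=\{C_L,C_N\}$, where
$$\begin{aligned}
C_L&=L(s,z',x',y')\leftarrow L(s,z,x,y),\ N(z,z'),\ N(x,x'),\ N(y,y'),\\
C_N&=N(w,f(w))\leftarrow.
\end{aligned}$$
Let $\Pi$ consist of $\Pi_m$, rules (7)–(10), and

$$\begin{aligned}
&(16)&\mathit{edge}[x',x]&\leftarrow N(x,x')\\
&(17)&\mathit{ray}[x,x]&\leftarrow\\
&(18)&\mathit{ray}[x,y']&\leftarrow \mathit{ray}[x,y],\ N(y,y')\\
&(19)&\mathit{ok}[y_1]&\leftarrow \mathit{ray}[y_1,x],\ q_{\rm out}[x,\bar y].
\end{aligned}$$

Let $C_1$, $C_2$ and $D_n$ be the clauses of Definition 8 for this $\Pi$.

**Lemma 12** *Let $n\ge1$. If $n\in V_m$, then $T_{D_{n+1}}(I)\subseteq T_{D_n}(I)$ for every model $I$ of $\Gamma\cup\Sigma\cup\{D_n\}$. If $n\notin V_m$, then some model of $\Gamma\cup\Sigma\cup\{D_n\}$ falsifies $D_{n+1}$.*

**Proof** Suppose $n$ is output at time $i$, so that $i\ge n$. We verify the hypothesis of Lemma 8. Given $d_0,\ldots,d_n$ as in that lemma, put $d_{j+1}=f(d_j)$ for $j\ge n$. By $\Sigma$ and $N(0,0)$, the image under $f$ of a registered element is registered. Rules (9), (10) and (16) give $\mathit{root}[d_0]$ and $\mathit{edge}[d_{j+1},d_j]$ for all $j$. Lemma 5 now gives an atom $q_{\rm out}[d_i,d_n,\ldots]$ with registered arguments. Rules (17) and (18) give $\mathit{ray}[d_n,d_i]$, and (19) gives $\mathit{ok}[d_n]$.

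Suppose $n\notin V_m$. Take $I_{S,n}$ with $S=V_m$, and interpret $f$ as in Definition 7. Then $\Sigma$ and rules (9), (10) and (16)–(18) are true by construction, and $\Pi_m$ is true by Lemma 6. If the body of (19) holds with $y_1=a_k$, then the $\mathit{ray}$-atom forces $x=a_i$ for some $i$. So $k$ is output at time $i$, and $\mathit{ok}[a_k]$ is true. Hence (19) is true, and Lemma 9 applies. □

It remains to remove the background knowledge. We do this by building it into both clauses.

**Theorem 6 (Existence of GSI with a function symbol)** *It is $\Sigma^0_3$-complete to decide whether two definite clauses have a GSI in $\mathcal H$. This remains so for recursive clauses over a fixed finite alphabet whose only function symbol is unary, with one of the clauses fixed.*

**Proof** Membership was shown in Theorem 2. We reduce from the question whether $V_m$ is cofinite. Let $Q$ be a new predicate with three groups of arguments, of lengths $p+2$, $4$ and $2$. Translate atoms by
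$$P(\bar t)^*=Q(\bar t;\bar0;0,f(0)),\qquad L(\bar t)^*=Q(\bar0;\bar t;0,f(0)),\qquad N(\bar t)^*=Q(\bar0;\bar0;\bar t),$$
and leave $R$-atoms unchanged. Let $B_L$ be the body of $C_L$. For $C=P(\bar t)\leftarrow B$ among $C_1,C_2,D_0,D_1,\ldots$, standardized apart from $\Sigma$, define
$$C^*=Q(\bar t;\ s,z',x',y';\ w,f(w))\leftarrow B^*,\ B_L^*.$$

An interpretation $J$ of the new alphabet determines an interpretation $J^\flat$ of the old one. It has the same domain, constants and function, and an atom is true in $J^\flat$ iff its translation is true in $J$. Writing $\Theta(I)=T_{C_L}(I)\times T_{C_N}(I)$, we have
$$T_{C^*}(J)=T_C(J^\flat)\times\Theta(J^\flat).\tag{$*$}$$

If $\Gamma$ is false in $J^\flat$, these sets are empty. Then $J$ satisfies all starred clauses, and $\emptyset,\emptyset$ is a separating pair. So assume $\Gamma$ is true in $J^\flat$. Then $\bar0\in T_C(J^\flat)$, $\bar0\in T_{C_L}(J^\flat)$ and $(0,f(0))\in T_{C_N}(J^\flat)$. Fixing any two of the three groups at these values in $(*)$, we see that
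$$\text{if $J$ is a model of $C^*$, then $J^\flat$ is a model of }\Sigma\cup\{C\}.\tag{$**$}$$

We claim that the $D_n^*$ form an approximating chain for $\{C_1^*,C_2^*\}$. Conditions 1 and 2 of Definition 3 follow from $(*)$, $(**)$ and parts 1 and 2 of Lemma 7.

For condition 3, let $J$ satisfy all $D_n^*$. Then $I=J^\flat$ satisfies $\Sigma$ and all $D_n$, so it has a separating pair $U,U'$ by Lemma 7. Adding $U\times\Theta(I)$ to $Q^J$ adds exactly $U$ to the translated relation $P$. It adds nothing to $L$ or $N$, because $I$ satisfies $\Sigma$. Thus $(J+U\times\Theta(I))^\flat=I+U$, and $\Theta(I+U)=\Theta(I)$. The same holds for $U'$. By $(*)$, the sets $U\times\Theta(I)$ and $U'\times\Theta(I)$ form a separating pair for $J$. Lemma 3 proves the claim.

Now let $n\ge1$. If $n\in V_m$, then $D_n^*\models D_{n+1}^*$ by $(*)$, $(**)$ and Lemma 12. If $n\notin V_m$, let $I$ be the countermodel of Lemma 12. Define $J$ by $Q^J=P^I\times L^I\times N^I$, keeping the domain, the constants, $f$ and $R$. Then $J^\flat=I$. By $(*)$, $J$ satisfies $D_n^*$, and by $(**)$ it does not satisfy $D_{n+1}^*$.

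Hence the positive jumps are exactly the positive numbers outside $V_m$. By Lemma 2, $\{C_1^*,C_2^*\}$ has a GSI iff $V_m$ is cofinite. The clause $C_1^*$ does not depend on $m$. □

## 8. Conclusion

We have classified the problem whether two definite clauses have a greatest specialization under implication in a Horn language. The outcome is given in Table 1. Without recursion, unifying the heads suffices. With one recursive clause, the problem is as hard as the halting problem. A second recursive clause raises it by one level of the arithmetical hierarchy, and a function symbol then raises it by another.

These results limit how far the lattice theorem of Nienhuys-Cheng and de Wolf for function-free clauses can be carried over to Horn clauses. On the side of generalization, existence can still be decided and the result computed. On the side of specialization, there is neither an effective test nor an effective bound on size, even with an oracle for the halting problem. Allowing a second positive literal removes both difficulties, since the union of the two clauses can then be used.

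The arity of our predicate $P$ is fixed, but it depends on a universal machine and we have not tried to make it small. We do not know the least arity for which the results hold.
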